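# A TANGENTIAL CONSTRAINT QUALIFICATION FOR NONDEGENERACY AND NORMALITY IN OPTIMAL CONTROL WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum principle for problems with a fixed initial state, a closed state constraint, and bounded dynamics that are Lipschitz in the state and measurable in time. Fontes and Frankowska proved nondegeneracy when, at suitable times, some control is more inward than the optimal one for all normals to the constraint at once. We show that it suffices to test, one at a time, the normals whose scalar product with the optimal velocity is at most $\kappa+\delta$ in absolute value. Here $\delta>0$ may be arbitrarily small and $\kappa$ is an index of time oscillation. The index is always finite, so no regularity hypothesis is added, and $\kappa+\delta$ cannot be lowered to $\kappa$. Imposed at every contact time, in a one-sided form at the final time, the same condition yields a normal multiplier whenever the end-point constraint is inactive. We also show that, on Lipschitz epigraphs, the classical inward pointing condition does not prevent degeneracy under any concave time modulus weaker than Lipschitz.

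*Keywords:* optimal control, maximum principle, state constraints, constraint qualifications, degeneracy, normality, Demyanov metric.

## 1. Introduction

This paper deals with necessary conditions for optimal control problems in which the state must stay in a closed set $K$. The maximum principle can lose its content in two ways. It is abnormal when the cost multiplier $\lambda$ vanishes. It is degenerate when its multipliers amount to an atom at the initial time, a choice that is open to every feasible trajectory starting on the boundary of $K$.

Two families of constraint qualifications are commonly used against these phenomena. The first asks for a velocity that points into $K$. For nonsmooth $K$ it is usually combined with regularity in time. Arutyunov and Aseev [2] and Palladino and Vinter [14] derive nondegeneracy from the behaviour of the Hamiltonian, for convex differential inclusions that are Lipschitz, respectively of bounded variation, in time. Another route goes through distance estimates [4, 5, 15], which may fail at corners [3, 4].

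The second family allows measurable time dependence and asks for a velocity that is more inward than the optimal one [8, 9, 11, 12, 13]. Fontes and Frankowska [10], whose work is the closest to ours, showed that this has to be checked only at times when the optimal velocity points outward. At each such time, however, the optimal control must still be improved upon for every normal. This is a strong demand at a corner. It fails, for example, for a point with velocities in a disc that leaves the vertex of a quadrant at full speed along a side.

Here we reduce the set of normals. We attach to each contact time $\tau$ a finite index $\kappa(\tau)$ and test only the normals $\gamma$ with $|\gamma\cdot\dot{\bar x}(t)|\le\kappa(\tau)+\delta$. Under the standing hypotheses of [10] we obtain three results.

- A nondegenerate maximum principle holds (Theorem 3.3). It strictly contains the main theorem of [10].
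- A normal multiplier exists if the condition holds at all contact times, one-sidedly at the final time, and the end-point constraint is inactive (Theorem 3.4).
- Two counterexamples show that the bound on the tested normals is sharp and that the index cannot be replaced by a modulus of continuity (Theorem 3.7).

Some ingredients are borrowed. Pushing a trajectory inward and then following a delayed copy of it is the construction of Soner [17], used in [4, 5]. For data regular in time, the special role of normals with zero Hamiltonian appears in [2]. The index uses a localized form of the Demyanov metric [6], and the multipliers come from the usual combination of penalization and Ekeland's principle [18]. The main new step is Lemma 4.1. It shows that a system which is only measurable in time can follow a delayed or advanced copy of the optimal trajectory, with an error governed by the index, while the control changes only on a set of small measure. A criterion for nondegeneracy is also the subject of [7]. We have not consulted its text and claim no comparison with it.

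Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 contain the proofs.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, and $\ell$ for Lebesgue measure. The symbols $N_C$ and $\partial g$ stand for the limiting normal cone and the limiting subdifferential [16, 18]. The variation $\operatorname{Var}(G;J)$ of a set-valued map $G$ on an interval $J$ refers to the Hausdorff distance. For a nonempty compact convex set $A\subset\mathbb R^n$, let
$$H_A(\xi):=\min_{v\in A}\xi\cdot v .$$

### 2.2. Gradients of the Distance Function

Let $d_K$ be the distance to a nonempty closed set $K$. Its hybrid subdifferential is
$$\Gamma(x):=\partial^>d_K(x)=\operatorname{conv}\{\lim\nabla d_K(x_i):\ x_i\to x,\ x_i\notin K\}.$$
The map $\Gamma$ has closed graph and compact convex values in $B$. It is empty on $\operatorname{int}K$ and nonempty on $\operatorname{bdy}K$. We call its elements normals.

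**Lemma 2.1.** *Let $Z\subset K\times\mathbb R^n$ be compact, with $\gamma\cdot e^*<0$ whenever $(x^*,e^*)\in Z$ and $\gamma\in\Gamma(x^*)$. Then there is $r\in\,]0,1]$ such that $x+se\in K$ for all $(x^*,e^*)\in Z$, $x\in K\cap B(x^*,r)$, $e\in B(e^*,r)$ and $s\in[0,r]$.*

*Proof.* Otherwise there are $(x^*,e^*)\in Z$, $x_i\to x^*$ in $K$, $e_i\to e^*$ and $s_i\to0^+$ with $x_i+s_ie_i\notin K$. The Lipschitz function $s\mapsto d_K(x_i+se_i)$ is then positive, with positive derivative, at some $s\in\,]0,s_i[$.

Let $z_i=x_i+se_i$, let $z_i'$ be a nearest point of $K$, and put $\xi_i=(z_i-z_i')/|z_i-z_i'|$. Since $d_K\le|\cdot-z_i'|$ with equality at $z_i$, we have $\xi_i\cdot e_i>0$. Moreover $\xi_i$ is the gradient of $d_K$ at the midpoint of $[z_i',z_i]$. A cluster point $\xi$ of $(\xi_i)$ therefore lies in $\Gamma(x^*)$ and satisfies $\xi\cdot e^*\ge0$, a contradiction. ∎

### 2.3. Maximum Principle

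The problem is
$$(P)\qquad\begin{cases}\text{Minimize } g(x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\subset\mathbb R^m\quad\text{a.e. in }[0,1],\\ x(0)=x_0,\quad x(1)\in K_1,\quad x(t)\in K\ \text{ for all }t\in[0,1].\end{cases}$$
A control is a measurable selection of $U$. Throughout, $(\bar x,\bar u)$ is a local minimizer for the uniform norm on trajectories, and the hypotheses of [10] hold for some $\delta_0>0$.

- **H1.** $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable for each $x$, and $U$ is measurable with nonempty closed values.
- **H2.** $f(t,\cdot,u)$ is $C_f$-Lipschitz on $B(\bar x(t),\delta_0)$ for a.e. $t$ and all $u\in U(t)$.
- **H3.** $|f(t,x,u)|\le C_u$ for all $t$, $x\in B(\bar x(t),\delta_0)$ and $u\in U(t)$.
- **H4.** $g$ is Lipschitz on $B(\bar x(1),\delta_0)$.
- **H5.** $K$ and $K_1$ are closed.

We call $t$ a *contact time* if $\bar x(t)\in\operatorname{bdy}K$, and we set
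$$\bar v(t):=f(t,\bar x(t),\bar u(t)),\qquad F(t):=\overline{\operatorname{conv}}\,f(t,\bar x(t),U(t)),\qquad\Gamma_t:=\Gamma(\bar x(t)).$$

A *multiplier* consists of $\lambda\in\{0,1\}$, an absolutely continuous arc $p$, a finite Borel measure $\mu\ge0$ and a Borel function $\gamma$ such that
$$-\dot p(t)\in q(t)\,\partial^C_xf(t,\bar x(t),\bar u(t))\quad\text{a.e.},\tag{1}$$
$$q(t)\cdot\bar v(t)=\max_{u\in U(t)}q(t)\cdot f(t,\bar x(t),u)\quad\text{a.e.},\tag{2}$$
$$-q(1)\in\lambda\partial g(\bar x(1))+N_{K_1}(\bar x(1)),\qquad\gamma(t)\in\Gamma_t\quad\mu\text{-a.e.}\tag{3}$$
Here $\partial^C_x$ is the Clarke Jacobian, $q(t)=p(t)+\int_{[0,t[}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$. By (3), $\mu$ is supported on the contact times. These are the conditions of [10, Theorem 2.3].

We shall apply the following case of [18, Theorem 9.3.1] to auxiliary problems.

**Theorem 2.2.** *Let $(X,u)$ minimize a Lipschitz cost $\tilde g(X(1))$ for a control system on $[b,1]$ satisfying H1–H3, subject to $X(b)\in C_0$ and $\chi(t,X(t))\le0$ for all $t$. Assume that $C_0$ is closed and that $\chi$ is upper semicontinuous and uniformly Lipschitz in $X$. Then there are $(\lambda_0,p,\mu)\ne0$, with $\lambda_0\ge0$ and $\mu\ge 0$, and a Borel function $\gamma$, which satisfy the analogues of (1) and (2) together with*
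$$p(b)\in N_{C_0}(X(b)),\qquad-q(1)\in\lambda_0\partial\tilde g(X(1)),$$
$$\gamma(t)\in\operatorname{conv}\{\lim\nabla_X\chi(t_j,X_j):\ (t_j,X_j)\to(t,X(t)),\ \chi(t_j,X_j)>0\}\quad\mu\text{-a.e.}$$

### 2.4. Degeneracy and Known Constraint Qualifications

As in [10], a multiplier is *normal* if $\lambda=1$, and *nondegenerate* if
$$\mu(]0,1])+\|q\|_{L^\infty}+\lambda>0.\tag{4}$$

Let $d=d_K-d_{K^c}$ be the oriented distance, and let $\partial^*d(x)$ be the set of limits of its gradients at $x$. Call a time $t$ *outward* if $\xi\cdot\bar v(t)\ge0$ for some $\xi\in\partial^*d(\bar x(t))$. The conditions of [10] rest on the inequality
$$\inf_{u\in U(t)}\ \max_{\gamma\in\partial^*d(\bar x(\tau))}\gamma\cdot\big(f(t,\bar x(\tau),u)-f(t,\bar x(\tau),\bar u(t))\big)<-\delta.\tag{5}$$

- **CQd.** If $x_0\in\operatorname{bdy}K$ and the outward times have positive measure in every $[0,\varepsilon]$, then, for one $\delta>0$ and $\tau=0$, (5) holds on a set of outward times of positive measure in every $[0,\varepsilon]$.
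- **CQn.** For each contact time $\tau>0$ there are $\varepsilon,\delta>0$ such that (5) holds at almost every outward time in $[\tau-\varepsilon,\tau]$.

Under CQd a nondegenerate multiplier exists [10, Theorem 3.3]. Under CQn every nondegenerate multiplier satisfies $\lambda+|q(1)|>0$ [10, Theorem 3.7].

## 3. Nondegeneracy and Normality

We first define the index. Fix a contact time $\tau$. For $\alpha>0$ and nonempty compact convex sets $A,A'$, put $\psi=H_A-H_{A'}$ and
$$\rho_\alpha(A,A'):=\sup\big\{|\psi(\xi+\gamma)-\psi(\xi)|:\ \gamma\in\Gamma_\tau,\ \xi\in\mathbb R_+(\Gamma_\tau+\alpha B)\big\}.$$
This is at most the Lipschitz constant of $\psi$, which is the Demyanov distance between $A$ and $A'$. For singletons $\{v\}$ and $\{v'\}$ it equals $\max_{\gamma\in\Gamma_\tau}|\gamma\cdot(v-v')|$.

Let $J$ be a compact interval that is a neighbourhood of $\tau$ in $[0,1]$. Let $G$ and $G_0$ be maps on $J$ with nonempty compact convex values, with $G$ measurable and $G_0$ of bounded variation. We call $(\alpha,J,G,G_0,R)$ *admissible* if
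$$\bar v(t)\in G(t)\subset F(t)\quad\text{and}\quad\rho_\alpha(G(t),G_0(t))\le R\qquad\text{for a.e. }t\in J.$$
The *oscillation index* is
$$\kappa(\tau):=\inf\{\operatorname{Var}(G_0;J)+2R:\ (\alpha,J,G,G_0,R)\text{ admissible}\}.$$
Thus $\kappa(\tau)$ is small when some family of available velocities containing the optimal one is close to a family of small variation. The choice $G=\{\bar v\}$, $G_0=\{v_0\}$ gives, for every $v_0\in\mathbb R^n$,
$$\kappa(\tau)\le2\operatorname*{ess\,lim\,sup}_{t\to\tau}\ \max_{\gamma\in\Gamma_\tau}|\gamma\cdot(\bar v(t)-v_0)|.\tag{6}$$
In particular $\kappa(\tau)\le2C_u$.

**CQt($\tau$): (Tangential Constraint Qualification)** There is $\delta>0$ such that, for every $\varepsilon>0$, the following holds for all $t$ in a subset of positive measure of $[0,\varepsilon]$ if $\tau=0$, or of $[\tau-\varepsilon,\tau]$ if $\tau>0$. Every $\gamma\in\Gamma_\tau$ with
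$$|\gamma\cdot\bar v(t)|\le\kappa(\tau)+\delta\tag{7}$$
satisfies
$$\inf_{u\in U(t)}\gamma\cdot\big(f(t,\bar x(t),u)-\bar v(t)\big)\le-\delta.\tag{8}$$
For $\tau=1$, condition (7) is replaced by $\gamma\cdot\bar v(t)\ge-\kappa(1)-\delta$.

It is enough to verify this with any upper bound in place of $\kappa(\tau)$. Since $\gamma=0$ would be tested and would violate (8), CQt($\tau$) implies $0\notin\Gamma_\tau$. At the initial time we assume the following.

**CQ0.** Either $\bar x(t)\in\operatorname{int}K$ on some interval $]0,t_0]$, or $x_0\in\operatorname{bdy}K$ and CQt(0) holds.

**Remark 3.1.** CQd implies CQ0, and CQn implies CQt($\tau$) at every contact time $\tau>0$.

Indeed, $\Gamma_\tau\subset\operatorname{conv}\partial^*d(\bar x(\tau))$. By H2, for $t$ near $\tau$, (5) therefore gives (8) with $\delta/2$ for all $\gamma\in\Gamma_\tau$. Moreover, by the chain rule, $d(\bar x(\cdot))$ is strictly decreasing on any interval in which almost no time is outward. Such an interval cannot end at a contact time. If it starts at $0$, the first alternative of CQ0 holds.

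The converse is false.

**Example 3.2.** Let $K=\{x\in\mathbb R^2:\max(x_1,x_2)\ge0\}$, $K_1=\mathbb R^2$, $x_0=0$, $g(x)=x_2$ and $f=(-c(t),u)$, where $c:[0,1]\to[2,3]$ is any measurable function. Let $U(t)=\{0,1\}$ on a set that has positive measure in every interval, and $U(t)=\{0\}$ elsewhere. Then $\bar u=0$ is optimal, and every time is an outward contact time.

Here $\Gamma_0=\{(-s,s-1):0\le s\le1\}$. For the normal $(-1,0)$, the product $\gamma\cdot f$ is positive and independent of $u$. So CQd fails, and so does each of the four types of conditions listed in [10, Section 2.4].

By (6), however, $\kappa(0)\le1$. With $\delta=1/3$, inequality (7) forces $s\le2/3$, and then $u=1$ gives (8). Hence CQt(0) holds. CQt($\tau$) holds for $\tau>0$ as well, since $\Gamma_\tau=\{(0,-1)\}$.

Our main result is the following.

**Theorem 3.3.** *Let $(\bar x,\bar u)$ be a local minimizer of $(P)$. Under H1–H5 and CQ0, there is a multiplier satisfying the nondegeneracy condition (4).*

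The same condition at the later contact times leads to normality.

**Theorem 3.4.** *Assume in addition that CQt($\tau$) holds at every contact time $\tau\in\,]0,1]$. Then there is a multiplier satisfying (4) and $\lambda+|q(1)|>0$. If $\bar x(1)\in\operatorname{int}K_1$, this multiplier is normal.*

**Remark 3.5.** Theorem 3.4 contains the existence statement obtained by combining Theorems 3.3 and 3.7 of [10]. Unlike CQn, its hypotheses do not make every nondegenerate multiplier normal.

For instance, take $K$ and $K_1$ as in Example 3.2, with $x_0=(-\frac12,\frac12)$, $f=(1+u,-1)$, $U=\{0,1\}$, $g=x_1$ and $\bar u=0$. The only contact time is $\frac12$, where $\kappa=0$ and CQt holds with $\delta=1/3$. Yet $\lambda=0$, $p\equiv(0,1)$, $\gamma=(0,-1)$ and the unit mass at $\frac12$ form a nondegenerate multiplier.

The index vanishes in several common situations. Below, $\Pi$ is the orthogonal projection onto the span of $\Gamma_\tau$, and null sets of times are ignored.

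**Proposition 3.6.** *Let $\tau$ be a contact time. Then $\kappa(\tau)=0$ in each of the following cases.*

*(a) $\Pi\bar v(t)$ has a limit as $t\to\tau$.*

*(b) $F(t)=b(t)+c(t)F_0(t)$ near $\tau$, where $F_0$ has compact convex values and bounded variation, $c\ge0$, and $b,c,F_0$ are continuous at $\tau$.*

*(c) As $t\to\tau$, $\Pi F(t)$ converges in the Hausdorff distance to a compact set $F_0$ on which every $\gamma\in\Gamma_\tau$ has a unique minimizer.*

*Whatever the value of $\kappa(\tau)$, CQt($\tau$) holds if there is $\delta'>\kappa(\tau)$ such that, on sets of times as in CQt($\tau$),*
$$\max_{\gamma\in\Gamma_\tau}\ \inf_{u\in U(t)}\gamma\cdot f(t,\bar x(\tau),u)\le-\delta'.\tag{9}$$

So in cases (a)–(c) the classical inward pointing condition (9), with any $\delta'>0$, is sufficient, and no smoothness of $K$ is needed. The corresponding statement in [10, Remark 3.10] assumes that $d$ is continuously differentiable. At $\tau=0$, case (b) covers every $F$ of bounded variation, because such a map has a right limit. A jump at an interior contact time may make the index positive.

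The last result marks the limits of Theorem 3.3.

**Theorem 3.7.** *(i) Theorem 3.3 becomes false if (7) is replaced by $|\gamma\cdot\bar v(t)|\le\kappa(\tau)$, even when $K$ is a half-plane.*

*(ii) Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\to0^+$. There is a problem satisfying H1–H5 with the following properties:*

- *$K$ is the epigraph of a Lipschitz function, $K_1=\mathbb R^4$, and $U$ is a fixed box;*
- *$f$ is independent of $x$, affine in $u$, and has modulus of continuity $4\omega$ in $t$;*
- *(9) holds with one $\delta'>0$ for all $t$ and all contact times;*
- *some global minimizer has no multiplier satisfying (4).*

By (ii), the distance $\rho_\alpha$ in the index cannot be replaced by the Hausdorff distance. Nor can bounded variation in Proposition 3.6(b) be replaced by Hölder continuity of any exponent below one.

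## 4. Proofs of the Main Results

Composing $f(t,\cdot,u)$ and $g$ with the projections onto $B(\bar x(t),\delta_0)$ and $B(\bar x(1),\delta_0)$, we may assume that H2–H4 hold for all $x$. This affects neither local optimality nor (1)–(3).

By Aumann's selection theorem, there are controls $u_k$ such that the vectors $f_k(t):=f(t,\bar x(t),u_k(t))$, $k\in\mathbb N$, are dense in $f(t,\bar x(t),U(t))$ for a.e. $t$. By Lyapunov's convexity theorem, the integral of a measurable selection of $F$ over a set $S$ is then a limit of integrals $\int_Sf(t,\bar x(t),u(t))\,dt$.

### 4.1. Following a Shifted Trajectory

**Lemma 4.1.** *Let $(\alpha,J,G,G_0,R)$ be admissible at a contact time $\tau$, let $k=\operatorname{Var}(G_0;J)+2R$, and let $\delta_1>0$. There is a constant $L_1$ with the following property.*

*Given $[a,T]\subset J$ with $a>\min J$, and $\eta\in\,]0,1]$, there is $h_0>0$ such that for all $b\in[a,T]$ and $h\in[0,h_0]$ one can find a control $u$ with $\ell\{u\ne\bar u\}\le\eta$ for which*
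$$\Delta(t):=\int_b^tf(s,\bar x(s),u(s))\,ds-\big(\bar x(t-h)-\bar x(b-h)\big)$$
*satisfies*
$$\max_{\gamma\in\Gamma_\tau}\gamma\cdot\Delta(t)\le(k+\delta_1)|h|,\qquad|\Delta(t)|\le L_1|h|\qquad\text{on }[b,T].$$
*If $T<\max J$, the same holds for $h\in[-h_0,0]$.*

*Proof.* Let $C$ bound the norms of the points of $G(t)$ and $G_0(t)$ for a.e. $t$. Fix $0<\beta\le\min\{\alpha,1\}$ with $8C\beta\le\delta_1/4$, and set
$$P(z):=\max\{\xi\cdot z:\ \xi\in\Gamma_\tau\cup\beta^2B\},\qquad L_1:=(k+\delta_1)/\beta^2 .$$
The function $P$ is 1-Lipschitz, and it suffices to achieve $P(\Delta(t))\le(k+\delta_1)|h|$. For $h=0$ take $u=\bar u$. Assume $h\ne0$ from now on.

*Step 1: a slow clock.* By the theorems of Lebesgue and Egorov, there is a closed set $E\subset J$ with $\ell(J\setminus E)\le\eta/2$ and
$$\sup_{t'\in E}\int_{J\cap[t'-r,t'+r]}|\bar v(t)-\bar v(t')|\,dt=o(r)\qquad(r\to0^+).$$
Let $\sigma=\eta/2$ on $E$ and $\sigma=1$ on $J\setminus E$, so that $\int_J\sigma\le\eta$. The map $\varphi(t)=\int_{\min J}^t\sigma$ is bi-Lipschitz. A tilde will denote composition with $\varphi^{-1}$, and $\tilde v=\bar v\circ\varphi^{-1}$.

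For $t\in[a,T]$ and small $h$ of the permitted sign, $t-h\in J$ and $t_h:=\varphi^{-1}(\varphi(t)-h)$ is defined. We claim that, uniformly in $t\in[a,T]$,
$$\int_{\varphi(t)-h}^{\varphi(t)}\tilde v=\int_{t_h}^t\sigma\bar v=\bar x(t)-\bar x(t-h)+o(|h|).\tag{10}$$
If the segment between $t-h$ and $t$ misses $E$, then $t_h=t-h$ and there is no error. Otherwise pick $t'\in E$ in that segment. The points $t$, $t-h$ and $t_h$ lie within $3|h|/\eta$ of $t'$, and $\int_{t_h}^t\sigma=h$. Hence both $\int_{t_h}^t\sigma\bar v$ and $\int_{t-h}^t\bar v$ equal $h\bar v(t')+o(|h|)$. This proves (10).

*Step 2: duality.* Let $[s_0,s_1]=[\varphi(b),\varphi(T)]$. For a measurable selection $w$ of $\tilde G$, put
$$z_w(s)=\int_{s_0}^s\big(w(s')-\tilde v(s'-h)\big)\,ds'.$$
We show that
$$\inf_w\max_{s\in[s_0,s_1]}P(z_w(s))\le(k+\delta_1/4)|h|.\tag{11}$$

The maximum in (11) equals the maximum of $\int\xi\cdot z_w(s)\,d\pi(s,\xi)$ over the probability measures $\pi$ on $[s_0,s_1]\times(\Gamma_\tau\cup\beta^2B)$. These measures form a weak* compact convex set. The integral is affine in $w$, and it is affine and continuous in $\pi$. By the minimax theorem, it suffices to bound its infimum over $w$ for each fixed $\pi$.

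For $s\in[s_0,s_1]$, let $\zeta(s)$ be the $\pi$-integral of $\xi$ over the times in $[s,s_1]$. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the contribution of $\xi\in\Gamma_\tau$, and let $m(s)=\pi([s,s_1]\times\Gamma_\tau)$. Extend these functions by zero to $\mathbb R$. By Fubini's theorem and measurable selection, the infimum over $w$ equals
$$\int_{s_0}^{s_1}\big[H_{\tilde G(s)}(\zeta(s))-\zeta(s)\cdot\tilde v(s-h)\big]ds\ \le\ \int_{s_0}^{s_1}\big[H_{\tilde G(s)}-H_{\tilde G(s-h)}\big](\zeta(s))\,ds,$$
where the inequality uses $\tilde v(s-h)\in\tilde G(s-h)$.

Write $H_{\tilde G(s)}=H_{\tilde G_0(s)}+\psi_s$. Recall that the $L^1$ distance between a map and its translate by $h$ is at most $|h|$ times its variation. Since $|\zeta|\le1$, the terms with $\tilde G_0$ contribute at most $|h|\operatorname{Var}(G_0;J)$. Since $\psi_s(0)=0$, a change of variable turns the other terms into
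$$\int_{\varphi(J)}\big[\psi_s(\zeta(s))-\psi_s(\zeta(s+h))\big]ds.\tag{12}$$

Take $s',s''\in\mathbb R$ with $m(s')\le m(s'')$. As $\Gamma_\tau$ is convex, $\zeta_1(s')\in m(s')\Gamma_\tau$, and
$$\zeta_1(s'')=\zeta_1(s')+(m(s'')-m(s'))\gamma\quad\text{for some }\gamma\in\Gamma_\tau.$$
For $t\ge0$ the point $\zeta(s')+t\gamma$ belongs to $(m(s')+t)\Gamma_\tau+\beta^2B$. It therefore lies in $\mathbb R_+(\Gamma_\tau+\alpha B)$ once $m(s')+t\ge\beta$. From that point on, $\psi_s$ changes along this ray at rate at most $R$, by admissibility and homogeneity. Elsewhere we use that $\psi_s$ is $2C$-Lipschitz. With $m_\beta=\min\{m,\beta\}$, this gives, for a.e. $s$,
$$|\psi_s(\zeta(s''))-\psi_s(\zeta(s'))|\le R|m(s'')-m(s')|+2C|m_\beta(s'')-m_\beta(s')|+2C|\zeta_2(s'')-\zeta_2(s')|.$$
The variations of $m$, $m_\beta$ and $\zeta_2$ on $\mathbb R$ are at most $2$, $2\beta$ and $2\beta^2$. So (12) is at most $(2R+8C\beta)|h|$, and (11) follows.

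*Step 3: return to the original time.* Choose $w$ with $P(z_w)\le(k+\delta_1/2)|h|$ on $[s_0,s_1]$. Then $\hat w=w\circ\varphi$ is a selection of $F$. With $s=\varphi(t)$,
$$\int_b^t\sigma(\hat w-\bar v)=z_w(s)+\int_{s_0-h}^{s_0}\tilde v-\int_{s-h}^s\tilde v.$$
By (10), uniformly in $b$ and $t$,
$$\int_b^t\big[\bar v+\sigma(\hat w-\bar v)\big]=\bar x(t-h)-\bar x(b-h)+z_w(s)+o(|h|).\tag{13}$$
Take $h_0$ so small that the last term is at most $\delta_1|h|/4$ in norm.

Cut $[b,T]$ into short intervals $I$. Lyapunov's theorem gives sets $S_I\subset I$ with
$$\ell(S_I)=\int_I\sigma,\qquad\int_{S_I}(\hat w-\bar v)=\int_I\sigma(\hat w-\bar v).$$
On $S_I$ choose $u$ so that $\int_{S_I}f(t,\bar x,u)$ approximates $\int_{S_I}\hat w$, and let $u=\bar u$ elsewhere. Then $\ell\{u\ne\bar u\}\le\eta$. If the partition and the approximations are fine enough, $\int_b^tf(s,\bar x,u)\,ds$ stays within $\delta_1|h|/4$ of the left side of (13). Hence $P(\Delta(t))\le(k+\delta_1)|h|$. ∎

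### 4.2. Entering the Interior near One Time

**Lemma 4.2.** *Let $\tau\in[0,1]$. Assume that $\bar x(\tau)\in\operatorname{int}K$, or that $\tau$ is a contact time satisfying CQt($\tau$). Then there exist*

- *a number $r\in\,]0,1]$ and a compact set $Q\subset\mathbb R^n$,*
- *a time $T\in\,]\tau,1[$, or $T=1$ if $\tau=1$,*
- *a set $A$ of differentiability points of $\bar x$ accumulating at $\tau$, with $A\subset\,]0,T[$ if $\tau=0$ and $A\subset\,]0,\tau[$ otherwise,*

*with the following properties.*

*(i) $x+se\in K$ for all $x\in K\cap B(\bar x(\tau),2r)$, $s\in[0,r]$ and $e\in Q+rB$. Moreover $\bar x([a,T])\subset B(\bar x(\tau),r)$ for $a\in A$.*

*(ii) For each $a\in A$ there is $\theta\in[-1,1]$ such that, for every $\eta>0$ and all small $\varepsilon>0$, some control $u$ with $\ell\{u\ne\bar u\}\le\eta$ generates from $x(a)=\bar x(a)$ a trajectory of the form*
$$x(t)=\bar x(t-\theta s(t))+s(t)e(t),\qquad s(t)=\min\{t-a,\varepsilon\},\quad e(t)\in Q,\quad t\in[a,T].$$

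*Proof.* If $\bar x(\tau)\in\operatorname{int}K$, take $Q=\{0\}$, $\theta=0$ and $u=\bar u$, with $r$ small and with $T$ and $A$ close to $\tau$.

Otherwise put $\kappa=\kappa(\tau)$ and $\delta_1=\delta/6$. Choose admissible data with $k\le\kappa+\delta_1$, and let $L_1$ be given by Lemma 4.1. Set
$$L=3C_u+L_1+2\delta_1,\qquad Q=\{e\in LB:\ \gamma\cdot e\le-\delta_1\ \text{ for all }\gamma\in\Gamma_\tau\}.$$
Lemma 2.1 provides $r$ for the first part of (i). Choose an interval $J'\subset J$, a neighbourhood of $\tau$ in $[0,1]$, such that
$$\bar x(J')\subset B(\bar x(\tau),r),\qquad\big(\exp(C_f\ell(J'))-1\big)(C_u+L)\le\delta_1.$$
If $\tau<1$, take $T>\tau$ in the interior of $J'$.

Let $A$ consist of the interior points $a$ of $J'$, in the range required above, such that:

- the implication in CQt($\tau$) holds at $t=a$;
- $\bar v(a)\in F(a)=\overline{\operatorname{conv}}\{f_k(a)\}_{k\in\mathbb N}$;
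- $a$ is a Lebesgue point of $\bar v$ and of all the $f_k$.

By CQt($\tau$), the set $A$ accumulates at $\tau$.

Fix $a\in A$. Let $\Theta=[-1,1]$ if $\tau<1$, and $\Theta=[0,1]$ if $\tau=1$. For every $\gamma\in\Gamma_\tau$,
$$\min_{(v,\theta)\in F(a)\times\Theta}\big[\gamma\cdot(v-(1-\theta)\bar v(a))+\kappa|\theta|\big]\le-\delta.$$
For a tested normal this follows from (8) with $\theta=0$. For any other normal, take $v=\bar v(a)$ and $\theta=-\operatorname{sign}(\gamma\cdot\bar v(a))$, which belongs to $\Theta$.

The bracket is affine in $\gamma$ and convex in $(v,\theta)$. By the minimax theorem, one pair $(v,\theta)$ works for all $\gamma$. Moving $v$ by at most $\delta_1$, we make it a finite convex combination $\sum c_kf_k(a)$. Then $e_0:=v-(1-\theta)\bar v(a)$ satisfies
$$|e_0|\le3C_u,\qquad\gamma\cdot e_0\le-\kappa|\theta|-5\delta_1\quad(\gamma\in\Gamma_\tau).\tag{14}$$

Split each interval $]a+\frac1{j+1},a+\frac1j]$ in the proportions $c_k$. On $[a,a+\varepsilon]$, let $u=u_k$ on the $k$-th pieces. On $[a+\varepsilon,T]$, take $u$ from Lemma 4.1, with $b=a+\varepsilon$, $h=\theta\varepsilon$, and $\min\{\eta/2,1\}$ in place of $\eta$. For small $\varepsilon$ we have $\ell\{u\ne\bar u\}\le\eta$.

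Let $y(t)=\bar x(a)+\int_a^tf(t',\bar x(t'),u(t'))\,dt'$. Since $a$ is a Lebesgue point, for $s=t-a\le\varepsilon$ we have
$$y(t)=\bar x(a)+sv+o(s)=\bar x(t-\theta s)+s(e_0+o(1)).$$
For $t\ge a+\varepsilon$ it follows that
$$y(t)=\bar x(t-\theta\varepsilon)+\varepsilon(e_0+o(1))+\Delta(t),$$
where $\gamma\cdot\Delta(t)\le(\kappa+2\delta_1)|\theta|\varepsilon$ for $\gamma\in\Gamma_\tau$, and $|\Delta(t)|\le L_1\varepsilon$.

Take $\varepsilon$ so small that the $o(1)$ terms are at most $\delta_1$ in norm. By (14), on the whole of $[a,T]$,
$$y(t)=\bar x(t-\theta s(t))+s(t)e_1(t),\qquad|e_1(t)|\le L-\delta_1,\qquad\max_{\gamma\in\Gamma_\tau}\gamma\cdot e_1(t)\le-2\delta_1.$$
In particular $|y(t)-\bar x(t)|\le(C_u+L)s(t)$. Since $s(\cdot)$ is nondecreasing, Gronwall's lemma and the choice of $J'$ give $|x(t)-y(t)|\le\delta_1s(t)$. This proves (ii). ∎

### 4.3. From Interior Trajectories to Multipliers

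**Proposition 4.3.** *Let $0\le t_0\le T\le1$ with $T>0$. Assume that $\bar x(t)\in\operatorname{int}K$ for $t\in\,]0,t_0]$ and that $0\notin\Gamma_t$ for $t\in[t_0,T]$.*

*Suppose there is $L$ such that, for all $b\in\,]0,T[$ and $\eta>0$, there are $\varepsilon\in\,]0,\eta]$ and a control $u$ whose trajectory $y$ from $x_0$ satisfies*
$$\ell\{u\ne\bar u\}\le\eta,\quad\|y-\bar x\|_{L^\infty}\le L\varepsilon,\quad y([0,b])\subset K,\quad B(y(t),\varepsilon)\subset K\ \text{ for }t\in[b,T].$$
*Then some multiplier satisfies $\lambda+|q(1)|+\mu([T,1])>0$. If $T=1$, some multiplier satisfies $\lambda+|q(1)|>0$. In both cases (4) holds.*

*Proof. Step 1: penalization.* Separation, the closed graph of $\Gamma$ and a partition of unity give a continuous $e:[0,T]\to B$ with $\gamma\cdot e(t)<0$ for $t\in[t_0,T]$ and $\gamma\in\Gamma_t$. Let $r$ be given by Lemma 2.1 for $Z=\{(\bar x(t),e(t)):t\in[t_0,T]\}$. Put
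$$L'=(1+\operatorname{Lip}g)L+1,\qquad M=2L'/r.$$

Take $b_i\to0^+$ and $\eta_i\to0^+$, with corresponding $\varepsilon_i$, $u^i$ and $y_i$. For a control $u$ equal to $u^i$ on $[0,b_i]$, with trajectory $x$, define
$$A_i(u)=\max\Big\{\frac{r\varepsilon_i}2,\ \max_{t\in[b_i,T]}d_K\big(x(t)-\varepsilon_ie(t)\big)\Big\},$$
$$D_i(u)=\max\Big\{g(x(1))-g(\bar x(1))+\varepsilon_i,\ d_{K_1}(x(1)),\ \max_{t\in[T,1]}d_K(x(t))\Big\}.$$
If $T=1$, omit the last entry of $D_i$, and omit $z_2$ and its constraint below.

We have $A_i(u^i)=r\varepsilon_i/2$ and $D_i(u^i)\le L'\varepsilon_i$. So $u^i$ minimizes $\Phi_i=MA_i+D_i$ up to $L'\varepsilon_i$. Apply Ekeland's principle in the complete metric $\ell\{u\ne u'\}$. It gives a control $v_i$ that minimizes $\Phi_i(u)+\sqrt{\varepsilon_i}\,\ell\{u\ne v_i\}$ and satisfies
$$\Phi_i(v_i)\le\Phi_i(u^i)\le Mr\varepsilon_i,\qquad\ell\{v_i\ne\bar u\}\le\eta_i+L'\sqrt{\eta_i}.$$
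The trajectory $x_i$ of $v_i$ is within a fixed multiple of $\eta_i+L'\sqrt{\eta_i}$ of $\bar x$. Choosing $\eta_i$ small enough after $b_i$, we ensure $x_i(t)\in K$ for $b_i\le t\le t_0$.

The first inequality gives $A_i(v_i)\le r\varepsilon_i$. So for $t\in[b_i,T]$ we can write $x_i(t)=x+\varepsilon_ie'$ with $x\in K$ and $|e'-e(t)|\le r$. For $t\ge t_0$ and large $i$, Lemma 2.1 yields $x_i(t)\in K$. Since $x_i=y_i$ on $[0,b_i]$, we get $x_i([0,T])\subset K$.

Consequently $D_i(v_i)>0$ for large $i$. Otherwise $x_i$ would be feasible and cheaper than $\bar x$.

*Step 2: approximate multipliers.* On $[b_i,1]$, with $x(b_i)=y_i(b_i)$, add two constant states $z_1,z_2$ with free initial values. Consider the minimization of
$$M\max\{z_1,r\varepsilon_i/2\}+\max\{g(x(1))-g(\bar x(1))+\varepsilon_i,\ d_{K_1}(x(1)),\ z_2\}+\sqrt{\varepsilon_i}\,\ell\{u\ne v_i\}$$
subject to
$$d_K(x(t)-\varepsilon_ie(t))-z_1\le0\ \text{ on }[b_i,T],\qquad d_K(x(t))-z_2\le0\ \text{ on }[T,1].$$
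The last term of the cost is an integral, carried by one more state. The two constraints form one upper semicontinuous function $\chi$, equal to their maximum at $t=T$. The process $(x_i,v_i)$, with $z_1=A_i(v_i)$ and $z_2=D_i(v_i)$, is optimal, so Theorem 2.2 applies.

Both $z_1$ and $z_2$ are positive. Near this process, a constraint can therefore be violated only when the argument of $d_K$ lies outside $K$. Hence the $(x,z_1,z_2)$-components of the density in Theorem 2.2 have the form $(\gamma_i,-\vartheta_i,\vartheta_i-1)$. Here $\vartheta_i(t)\in[0,1]$, and $\vartheta_i(t)=1$ for $t<T$ (everywhere if $T=1$). The vector $\gamma_i(t)$ is a convex combination of elements of $\Gamma$ at points of $B(x_i(t),\varepsilon_i)$.

The costates $p$ of $z_1$ and $z_2$ vanish identically. The transversality condition, with the sum and maximum rules, gives $\lambda_i,\lambda_i',\lambda_i''\ge0$ with sum $\lambda_0$, each vanishing if its entry of the second maximum is inactive, such that
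$$\int\vartheta_i\,d\mu_i\le M\lambda_0,\qquad\int(1-\vartheta_i)\,d\mu_i=\lambda_i'',\qquad-q_i(1)\in\lambda_i\partial g(x_i(1))+\nu_i,$$
where $q_i$ is the $x$-component of the costate and $\nu_i\in\lambda_i'\partial d_{K_1}(x_i(1))$.

If $\lambda_0=0$, then $\mu_i=0$ and all costates vanish, which is excluded. So we may take $\lambda_0=1$. If $\lambda_i'>0$, then $d_{K_1}(x_i(1))=D_i(v_i)>0$. In that case $\nu_i/\lambda_i'$ is a unit normal to $K_1$ at a point nearest to $x_i(1)$ [16, Example 8.53]. Thus
$$\mu_i([b_i,1])\le M+1,\qquad\lambda_i+|\nu_i|+\mu_i([T,1])\ge1,\tag{15}$$
and $\lambda_i+|\nu_i|=1$ if $T=1$. In addition, (1) holds along $(x_i,v_i)$, and (2) holds along it up to an error $\sqrt{\varepsilon_i}$.

*Step 3: passage to the limit.* Extend $p_i$ by a constant and $\mu_i$ by zero to $[0,b_i[$. By (15) and Gronwall's lemma, the $p_i$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which:

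- $\lambda_i\to\lambda$ and $\nu_i\to\nu\in N_{K_1}(\bar x(1))$;
- $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$;
- the images of $\mu_i$ under $t\mapsto(t,\gamma_i(t))$ converge weakly* on $[0,1]\times B$;
- $\sum_i\ell\{v_i\ne\bar u\}<\infty$.

The limit measure is carried by $\{(t,\gamma):\gamma\in\Gamma_t\}$, because $\Gamma$ has closed graph and convex values. Let $\mu$ be its first marginal and $\gamma(t)\in\Gamma_t$ its conditional mean. Then $q_i(t)\to q(t)$ for a.e. $t$ and for $t=1$. This gives (3), with $-q(1)\in\lambda\partial g(\bar x(1))+\nu$.

For a.e. $t$ we have $v_i(t)=\bar u(t)$ for all large $i$. This gives (2). It also gives (1), by Mazur's lemma and the upper semicontinuity of the Clarke Jacobian.

Since $[T,1]$ is closed, (15) yields $\lambda+|\nu|+\mu([T,1])\ge1$, and $\lambda+|\nu|=1$ if $T=1$. If $\lambda>0$, divide the multipliers by $\lambda$. If $\lambda=0$, then $q(1)=-\nu$. This proves both nontriviality claims.

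Finally, if $\lambda=0$ and $\mu(]0,1])=0$, then $q$ is continuous on $]0,1]$ and $q(1)\ne0$. So (4) holds. ∎

### 4.4. Proof of Theorem 3.3

If $\bar x(t)\in\operatorname{int}K$ on $]0,t_0]$, apply Proposition 4.3 with $T=t_0$ and $y=\bar x$.

Otherwise apply Lemma 4.2 at $\tau=0$. Since $0\notin\Gamma_0$, we may decrease $T$ so that $0\notin\Gamma_t$ on $[0,T]$. Given $b$ and $\eta$, choose $a\in A$ with $a<b$, and a small $\varepsilon<b-a$. Use the control of Lemma 4.2 on $[a,T]$ and $\bar u$ elsewhere.

By (i) and (ii), the resulting trajectory $y$ stays in $K$ on $[0,T]$, and $B(y(t),r\varepsilon)\subset K$ on $[b,T]$. Moreover
$$\|y-\bar x\|_{L^\infty}\le\exp(C_f)\big(C_u+\max_{e\in Q}|e|\big)\varepsilon .$$
The constants do not depend on $b$ or $\eta$. Proposition 4.3 applies, with $r\varepsilon$ in place of $\varepsilon$. ∎

### 4.5. Proof of Theorem 3.4

We join finitely many trajectories from Lemma 4.2, each with a much larger amplitude than the preceding one.

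Under the first alternative of CQ0, take $t_0\in\,]0,1[$ as given there. Otherwise let $t_0=0$. Lemma 4.2 applies at every $\tau\in[t_0,1]$, and $0\notin\Gamma_\tau$ there. Let $T_0$ be the time it provides for $\tau_0=t_0$.

For each $\tau\in[T_0,1]$ choose $a_\tau\in A_\tau$ with $a_\tau>t_0$. The intervals $]a_\tau,T_\tau[$, with the right end included when $\tau=1$, cover $[T_0,1]$. A minimal finite subcover, ordered from left to right, gives data $(\tau_j,r_j,Q_j,T_j,a_j,\theta_j)$, $1\le j\le N$, with
$$a_1<\dots<a_N<a_{N+1}:=T_N=1,\qquad a_j<T_{j-1}\quad(1\le j\le N).$$
Let $L_0=C_u+1+\max\{|e|:e\in Q_0\cup\dots\cup Q_N\}$. Fix $\Lambda\ge1$ with $\exp(C_f)L_0/\Lambda\le r_j/2$ for all $j$.

Now let $b$ and $\eta$ be given. Choose $a_0\in A_{\tau_0}$ with $a_0<a_1$, and with $a_0<b$ if $t_0=0$. For small $\varepsilon$ put $\varepsilon_j=\Lambda^j\varepsilon$. On $[a_j,a_{j+1}]$ use the control of Lemma 4.2 with parameters $\varepsilon_j$ and $\eta/(N+1)$, and denote its trajectory from $\bar x(a_j)$ by $x_j$. Use $\bar u$ on $[0,a_0]$. Let $y$ be the resulting trajectory from $x_0$.

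We claim that, on $[a_j,a_{j+1}]$,
$$|y-x_j|\le r_j\varepsilon_j/2,\qquad|y-\bar x|\le L_0\varepsilon_j.\tag{16}$$
For $j=0$ we have $y=x_0(\cdot)$. For each $j$, the first inequality implies the second by Lemma 4.2(ii). The second inequality for $j-1$, taken at $t=a_j$, implies the first for $j$, by Gronwall's lemma and the choice of $\Lambda$. This proves (16).

It follows that, for $t\in[a_j+\varepsilon_j,a_{j+1}]$,
$$y(t)\in\bar x(t-\theta_j\varepsilon_j)+\varepsilon_j\big(Q_j+\tfrac{r_j}2B\big).\tag{17}$$
By Lemma 4.2(i), $B(y(t),r_j\varepsilon_j/2)\subset K$ for these $t$.

It remains to treat $t=a_j+s$ with $j\ge1$ and $0\le s\le\varepsilon_j$. By H2,
$$y(t)=x_j(t)+y(a_j)-\bar x(a_j)+O(\varepsilon^2).$$
Insert (17) with index $j-1$ at time $a_j$, and use the differentiability of $\bar x$ at $a_j$. Uniformly in $s$, we get
$$y(t)=\bar x(t-\theta_js-\theta_{j-1}\varepsilon_{j-1})+\varepsilon_{j-1}(e'+o(1))+se'',$$
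with $e'\in Q_{j-1}+\frac{r_{j-1}}2B$ and $e''\in Q_j$. The first term is within $O(\varepsilon)$ of $\bar x(a_j)$, which belongs to both $B(\bar x(\tau_{j-1}),r_{j-1})$ and $B(\bar x(\tau_j),r_j)$. Apply Lemma 4.2(i) first with index $j-1$ and then with index $j$. For small $\varepsilon$ this gives $B(y(t),r_{j-1}\varepsilon_{j-1}/4)\subset K$.

With $c=\min_jr_j/4$, we have shown that $B(y(t),c\varepsilon)\subset K$ on $[a_0+\varepsilon,1]$. Before $a_0+\varepsilon$, the trajectory lies in $K$ by Lemma 4.2. For small $\varepsilon$ the ball inclusion holds on all of $[b,1]$. Indeed, if $t_0=0$ then $a_0+\varepsilon<b$. If $t_0>0$, then $a_0+\varepsilon<t_0$ and $\bar x$ is interior for $b\le t\le t_0$.

By (16), Proposition 4.3 applies with $T=1$, with $c\varepsilon$ in place of $\varepsilon$, and with $L=L_0\Lambda^N/c$, which does not depend on $b$ or $\eta$. If $\bar x(1)\in\operatorname{int}K_1$, then $\lambda=0$ would force $q(1)=0$ by (3). Hence $\lambda=1$. ∎

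### 4.6. Proof of Proposition 3.6

Case (a) follows from (6).

In case (b), take $G=F$ and $G_0(t)=b(\tau)+c(\tau)F_0(t)$. The Lipschitz constant of $H_{G(t)}-H_{G_0(t)}$ tends to $0$ as $t\to\tau$. Since $G_0$ is continuous at $\tau$, $\operatorname{Var}(G_0;J)\to0$ as $J$ shrinks to $\tau$.

In case (c), take $G=F$ and $G_0\equiv F_0$. Let $\xi\in\mathbb R_+(\Gamma_\tau+\alpha B)$ and $\gamma\in\Gamma_\tau$. For $s>0$, the vector $\xi+s\gamma$ is a positive multiple of some $\xi'\in\Gamma_\tau+\alpha B$. For a.e. $s$, the derivative of $s\mapsto(H_{F(t)}-H_{F_0})(\xi+s\gamma)$ equals $\gamma\cdot(\Pi v-v_0)$, where $v$ and $v_0$ minimize $\xi'$ on $F(t)$ and on $F_0$.

Consider any sequence of such data with $\alpha\to0$ and $t\to\tau$. Along a subsequence, $\xi'\to\gamma'\in\Gamma_\tau$, and both $\Pi v$ and $v_0$ converge to minimizers of $\gamma'$ on $F_0$. These limits coincide. So the derivatives tend to $0$ uniformly, and $\rho_\alpha(F(t),F_0)\to0$.

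For the last statement, let $\delta=(\delta'-\kappa(\tau))/3$. A tested normal satisfies $-\gamma\cdot\bar v(t)\le\kappa(\tau)+\delta$. By (9) and H2, for $t$ near $\tau$ the left side of (8) is at most $-\delta'+\kappa(\tau)+2\delta=-\delta$. ∎

## 5. Proof of the Sharpness Theorem

### 5.1. Proof of Theorem 3.7(i)

We adapt the classical degenerate example attributed to Dubovitskii (see [1]), in which the effect of the control on the constraint fades as $t\to0$.

Let $t_k=2^{-k}$ and $I_k=\,]t_{k+1},t_k]$ for $k\ge0$. Let $c=1+t_k$ on an initial subinterval of $I_k$ and $c=-t_k$ on the rest of $I_k$, so that $\int_{I_k}c=0$. Minimize $x_2(1)$ subject to
$$\dot x_1=c(t)+t_ku\ \text{ on }I_k,\qquad\dot x_2=u,\qquad|u|\le1,\qquad x(0)=0,\qquad x_1(t)\ge0.$$
For a feasible process, $y_k:=x_1(t_k)\in[0,t_k^2]$. Hence
$$x_2(1)=\sum_{k\ge0}2^k(y_k-y_{k+1})=y_0+\sum_{k\ge1}2^{k-1}y_k\ge0,$$
and the feasible control $\bar u=0$ is optimal.

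Here $\Gamma_0=\{(-1,0)\}$, and (6) with $v_0=(\frac12,0)$ gives $\kappa(0)\le1$. On the initial subintervals, $|\gamma\cdot\bar v|=1+t_k>\kappa(0)$. So no normal is tested there, and the modified condition holds.

Every multiplier has $q(t)=(\mu([t,1]),-\lambda)$ for $t<1$. By (2), $t_k\,\mu([t,1])=\lambda$ a.e. on $I_k$. Since $\mu$ is finite, $\lambda=0$. Then $\mu(]0,1])=0$ and $q=0$ a.e., so (4) fails. ∎

### 5.2. Proof of Theorem 3.7(ii)

Oscillation in time is known to destroy linear distance estimates at corners [4]. Here it destroys all nondegenerate multipliers.

*Construction.* For $j\ge1$, cut the block $I_j=[2^{-j},2^{1-j}]$ into an even number $N_j$ of cells of length $l_j=2^{-j}/N_j$. Take $N_j$ nondecreasing and so large that $1/N_j=2^jl_j\le\omega(l_j)$. Then $l_{j+1}\le l_j/2$. Give the cells of each block the signs $\sigma=+1,-1,\dots,+1,-1$, from left to right.

Let $a$ be the continuous function that vanishes at $0$ and at the ends of the blocks, is constant on the first half of each cell, and is affine with increment $-\sigma/N_j$ on the second half. On $I_j$ we have $|a|\le1/N_j$, and the variation of $a$ equals $1$. By the concavity of $\omega$, the function $a$ has modulus $2\omega$ on each block, hence $4\omega$ on $[0,1]$.

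With $u\in[-1,1]\times[0,1]^2$ and $x(0)=0$, minimize $x_4(1)$ subject to
$$\dot x_1=1+tu_3,\qquad\dot x_2=u_1,\qquad\dot x_3=1-u_2,\qquad\dot x_4=-a(t)u_1+8u_2+u_3.$$
Let $\bar u=(\sigma,0,0)$ on each cell of sign $\sigma$, so that $\bar x_1(t)=\bar x_3(t)=t$. Let $K$ be the set of all $x$ such that, for every cell with left end $s$ and sign $\sigma$,
$$x_1\ge s+\sigma(x_2-\bar x_2(s))-3|x_3-s|.\tag{18}$$

The set $K$ is the epigraph of a $\sqrt{10}$-Lipschitz function that does not depend on $x_4$. So every normal has $\gamma_4=0$ and $\gamma_1\le-1/\sqrt{11}$, and $u=(0,1,0)$ gives (9). The point $\bar x(t)$ satisfies (18) with slack at least $|t-s|$. Hence $\bar x$ is feasible, and it lies in $\operatorname{int}K$ on each open cell.

*Optimality.* For a feasible process put
$$\varepsilon=\int_0^1u_2,\qquad S(t)=\int_0^ts\,u_3(s)\,ds,\qquad y=x_2-\bar x_2.$$
We must show that $\int_0^1a\dot y\le8\varepsilon+\int_0^1u_3$. The blocks with $l_j<2\varepsilon$ contribute at most $\sum2l_j\le8\varepsilon$ to the left side.

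Suppose $l_j\ge2\varepsilon$, and take a cell of $I_j$ with left end $s$ and sign $\sigma$. Then $x_3(t')=s$ for some $t'\in[s,s+\varepsilon]$, and this time lies in the first half of the cell. At $t'$, (18) reads $\sigma y(t')\le S(t')$. On the cell, $\sigma y$ is nonincreasing and $S$ is nondecreasing. So $\sigma y\le S$ on the second half, where $-\dot a=\sigma|\dot a|$. Therefore
$$\int_{I_j}a\dot y=-\int_{I_j}\dot a\,y\le\int_{I_j}|\dot a|\,S\le S(2^{1-j}).$$
Finally,
$$\sum_jS(2^{1-j})=\sum_j\int_{I_j}j\,s\,u_3(s)\,ds\le\int_0^1u_3,$$
because $j2^{1-j}\le1$. Thus $(\bar x,\bar u)$ is a global minimizer.

*Degeneracy.* For any multiplier, $q_4=-\lambda$, the function $q_2$ is constant on each open cell, and $q_1(t)\ge\mu([t,1])/\sqrt{11}$ for $t<1$. Condition (2) gives $\sigma(q_2+\lambda a)\ge0$ on each open cell, and $tq_1(t)\le\lambda$ a.e.

Suppose $\lambda=1$. Along a cell of $I_j$, the quantity $\sigma(q_2+a)$ drops by $1/N_j$, so it is at least $1/N_j$ at the beginning of the cell. Just before the cell it is nonpositive, because the signs alternate. Thus $q_2$ jumps by at least $1/N_j$ at the left end of every cell of $I_j$. Its total variation is then infinite, which is impossible.

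Hence $\lambda=0$. Then $q_1\le0$ a.e., so $\mu(]0,1])=0$ and $q=0$ on $]0,1]$. Thus (4) fails. ∎

## 6. Conclusions

Under H1–H5, a normal need not be tested for nondegeneracy when the optimal velocity is sufficiently transversal to it. A small delay or advance along the optimal path already moves the state inward with respect to such a normal. With measurable data this shift has a price, which is bounded by the oscillation index, and the resulting threshold cannot be lowered.

The tangential constraint qualification is implied by the conditions of Fontes and Frankowska. It is also implied by the classical inward pointing condition whenever the inward margin exceeds the index. At the initial time it gives a nondegenerate multiplier. At all contact times, with its one-sided form at the final time, it gives a normal multiplier when the end-point constraint is inactive.
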